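# A Short Proof of a Corrected Abstraction Theorem for Causal Models and Game Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerkhove, Alechina and Dastani (2026) state that a constructive abstraction between causal models induces an abstraction between the concurrent game structures they generate. As printed, the statement is false, even for the identity abstraction of a one-variable model. We give a short proof of a corrected version. Suppose that complete low-level plays are allowed interventions, and that the low-level agents can force each value of each high-level agent variable. Then every high-level transition is matched by a single low-level plan. The plan works from every state that has left no high-level variable half-decided and has forced no value contradicting the target. None of these four conditions can be dropped. The proof uses no induction and no strategy profiles. We also prove their second theorem, on actual causes, when interventions on whole blocks of variables are allowed, and show that it can fail otherwise.

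**Keywords:** causal abstraction, concurrent game structures, actual causality

## 1. Introduction

A multi-agent system can be described by a causal model, which records how variables depend on each other, or by a concurrent game structure (CGS), which records what agents can do (Alur et al., 2002). Either description may be too detailed to reason with, and each has its own theory of abstraction.

For causal models, Beckers and Halpern (2019) build on Rubenstein et al. (2017) to define constructive abstraction, in which every high-level variable summarises a block of low-level variables. Lorenz and Tull (2026) and Fan and Zhang (2026) study how such abstractions behave when interventions are combined. For games, Lespérance et al. (2024) implement abstract moves by concrete programs.

Kerkhove et al. (2025) connect the two descriptions by generating a CGS from a causal model. Kerkhove, Alechina and Dastani (2026), henceforth KAD, then state that this construction carries constructive abstractions to abstractions of games (their Theorem 14). Theirs is the only proof we know. It uses a lemma on concatenating interventions, an imported lemma on the persistence of values, and an induction over agent ranks that tracks a causal strategy profile.

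That theorem cannot be proved exactly as printed, because it has a counterexample (Proposition 6). Our main result, Theorem 9, is a corrected version. It assumes that complete low-level plays are allowed interventions and that the low-level agents can carry out the high-level moves. It provides one plan per transition, valid from all states that leave no high-level variable half-decided and do not already contradict the target.

The proof is short because it starts from the outcome. We choose a low-level valuation that maps to the label of the target state, and let each remaining agent play its value in that valuation. At the high level, this play performs the target's intervention and otherwise only fixes variables at values they would take anyway. Such an addition has no effect, by the composition property of Galles and Pearl (1998). None of the three lemmas above is needed.

Section 2 gives the definitions and the counterexample, and Section 3 proves the main theorem. Section 4 proves KAD's second result, on actual causes, assuming that interventions on whole blocks are allowed. Section 5 discusses limitations, and Appendix A shows that the added hypotheses cannot be omitted.

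## 2. Background

### 2.1. Causal Models

We consider deterministic, recursive (acyclic) causal models with finitely many endogenous variables, each with a finite range (Halpern, 2016). An *assignment* gives values to some endogenous variables, and a *valuation* gives values to all of them. We view both as sets of variable–value pairs, so $p\subseteq p'$ means that $p'$ extends $p$. Interventions are identified with assignments.

Once a context (a setting of the exogenous variables) is fixed, $\mathcal M(p)$ denotes the solution under the intervention $p$. It is the unique valuation that extends $p$ and satisfies the equations of all variables not assigned by $p$.

**Definition 1 (Modified HP cause; Halpern, 2016)** Let $a=\mathcal M(\emptyset)$, and let $\varphi$ be a Boolean combination of events $Y=y$. Then $\boldsymbol X=\boldsymbol x$ is an *actual cause* of $\varphi$ if:

- **AC1.** $a$ satisfies $\boldsymbol X=\boldsymbol x$ and $\varphi$.
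- **AC2.** $\varphi$ fails in $\mathcal M(r)$ for some intervention $r$ that assigns all of $\boldsymbol X$ and agrees with $a$ on every other variable it assigns.
- **AC3.** No proper subset of $\boldsymbol X=\boldsymbol x$ satisfies AC1 and AC2.

**Example 1** A vault opens when two officers turn their keys and a guard presses a button. All variables are Boolean, $U$ is exogenous, and

$$K_1:=U,\qquad K_2:=K_1,\qquad B:=K_1\wedge K_2,\qquad O:=K_1\wedge K_2\wedge B.$$

### 2.2. Causal Abstraction

Let $\tau$ be a surjection from the valuations of a low-level model $\mathcal M_L$ to those of a high-level model $\mathcal M_H$.

**Definition 2 (Beckers and Halpern, 2019)** We write $\omega_\tau(p)=r$ if $\tau$ maps the set of valuations extending $p$ onto the set of valuations extending $r$. If there is no such $r$, then $\omega_\tau(p)$ is undefined.

Every high-level variable is taken to have at least two values, which makes $r$ unique.

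**Definition 3 (KAD, Definition 6)** Let $\mathcal I_L$ be a set of *allowed* interventions on which $\omega_\tau$ is defined. Then $\mathcal M_H$ is a *constructive $\tau$-abstraction* of $\mathcal M_L$ if:

- $\omega_\tau(\mathcal I_L)$ is the set of all high-level interventions.
- There is a surjection $\tau_{\mathcal U}$ between contexts such that, in all contexts $\boldsymbol u_L$ and $\tau_{\mathcal U}(\boldsymbol u_L)$,
$$\tau(\mathcal M_L(p))=\mathcal M_H(\omega_\tau(p))\quad\text{for every }p\in\mathcal I_L.\tag{1}$$
- There are disjoint nonempty sets $\boldsymbol Z_Y$ of low-level variables, one for each high-level variable $Y$, and maps $\tau_Y$ with $\tau(v)(Y)=\tau_Y(v|_{\boldsymbol Z_Y})$ for every valuation $v$.

We call $\boldsymbol Z_Y$ the *block* of $Y$. Some low-level variables may lie in no block. Each $\tau_Y$ is surjective because $\tau$ is. The original definition of Beckers and Halpern is the case in which $\mathcal I_L$ is the whole domain of $\omega_\tau$. From now on, we fix an arbitrary low-level context $\boldsymbol u_L$ and use $\tau_{\mathcal U}(\boldsymbol u_L)$ at the high level.

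For any low-level assignment $p$, put

$$\hat\tau(p)=\bigcap\{\tau(v): v\text{ is a valuation extending }p\}.$$

We say that $p$ *forces* $r$ if $r\subseteq\hat\tau(p)$. Three facts follow directly from the definitions:

- An extension of $p$ forces everything that $p$ forces.
- Whether $p$ forces $Y=y$ depends only on the part of $p$ in $\boldsymbol Z_Y$.
- If $\omega_\tau(p)$ is defined, it equals $\hat\tau(p)$, since the valuations extending an assignment $r$ have intersection $r$.

**Example 2** In Example 1, merge the keys into $K=K_1\wedge K_2$, and allow the interventions that assign both keys or neither. The model $K:=U$, $B:=K$, $O:=K\wedge B$ is then a constructive abstraction. The assignment $K_1\leftarrow0$ forces $K=0$, whereas $K_1\leftarrow1$ forces nothing.

### 2.3. Causal CGS

Some endogenous variables are designated as *agent variables*. They are grouped into ranks $1,\dots,n$ according to their level in the causal graph. We name each state of the game by the intervention accumulated on the way to it.

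**Definition 4 (Causal CGS; Kerkhove et al., 2025)** The states of depth $i$, for $0\le i\le n$, are the assignments whose domain is the set of agent variables of rank at most $i$. At depth $i<n$, a joint action chooses values for the agent variables of rank $i+1$ and adds them to the state. The states of depth $n$, called *leaves*, have only a self-loop. The label of a state $q$ is $\pi(q)=\mathcal M(q)$.

The *agent part* of a valuation is its restriction to the agent variables. A *plan* is an assignment to all agent variables. To play a plan from $q$, every agent that has not yet moved chooses its value in the plan. A plan is thus one fixed sequence of joint actions, entered at the round that $q$ has reached.

### 2.4. CGS Abstraction

Let $CGS_L$ and $CGS_H$ be the games generated by the two models, with labellings $\pi_L$ and $\pi_H$. KAD adapt the following notion from Varricchione et al. (2026).

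**Definition 5 (KAD, Definition 11)** $CGS_H$ *abstracts* $CGS_L$ if there is a surjection $t$ from low-level to high-level valuations with the following property. For each transition $s\to s'$ of $CGS_H$, one sequence of low-level joint actions takes every state $q$ with $t(\pi_L(q))=\pi_H(s)$ to a state $q'$ with $t(\pi_L(q'))=\pi_H(s')$.

KAD write $t$ as a map on propositions and apply it to whole labels. The two readings coincide in the counterexample below. Their Theorem 14 says that $CGS_H$ abstracts $CGS_L$ whenever $\mathcal M_H$ is a constructive abstraction of $\mathcal M_L$.

**Proposition 6** *There is a causal model that is a constructive abstraction of itself, but whose causal CGS does not abstract itself in the sense of Definition 5.*

**Proof** Take one Boolean agent variable $X:=U$ in the context $U=0$, with the identity abstraction and all interventions allowed. The root has label $X=0$, and the two leaves have labels $X=0$ and $X=1$. Consider the transition from the root to the second leaf. Any surjection $t$ sends the label of some leaf $q$ to $X=0$. Every sequence of actions from $q$ stays at $q$, so none reaches a state whose label is sent to $X=1$. ■

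From now on $t=\tau$, as in KAD's proof, and *$s$ abstracts $q$* means $\tau(\pi_L(q))=\pi_H(s)$.

The counterexample arises because a label does not record who has already moved. KAD's proof (their Appendix C) passes from "$s$ abstracts $q$" to $\omega_\tau(q)=s$, which does record this. That inference is invalid, but it identifies the states for which their argument is designed.

## 3. Connecting Abstractions

Definition 3 does not mention agents, so something must link it to the two games. We assume:

- **(A1)** Every leaf of $CGS_L$ is an allowed intervention.
- **(A2)** Every value of every high-level agent variable is forced by some assignment to low-level agent variables.

KAD's proof makes assumptions of both kinds implicitly. It applies (1) to low-level states, and it has low-level agents perform a preimage of each high-level move. Their baking example satisfies (A1) and (A2).

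The next definition expresses that no high-level variable is half-decided.

**Definition 7** A state $q$ of $CGS_L$ is *settled* if it forces a value of $Y$ whenever it assigns a variable in $\boldsymbol Z_Y$.

When the blocks contain no irrelevant variables, this is the condition defining the intervention domain $\mathcal J_\tau$ of Fan and Zhang (2026).

We need one lemma, the composition property of Galles and Pearl (1998). KAD use an instance of it in the low-level model. We apply it in the high-level model.

**Lemma 8** *If $p\subseteq p'\subseteq\mathcal M(p)$, then $\mathcal M(p')=\mathcal M(p)$.*

**Proof** The valuation $\mathcal M(p)$ extends $p'$ and satisfies the equation of every variable not assigned by $p'$. Only $\mathcal M(p')$ has these properties. ■

**Theorem 9** *Let $\mathcal M_H$ be a constructive $\tau$-abstraction of $\mathcal M_L$ satisfying (A1) and (A2), and let $s\to s'$ be a transition of $CGS_H$.*

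*(a) A single plan leads to a state abstracted by $s'$ from every settled state $q$ with $\hat\tau(q)\subseteq\pi_H(s')$. This includes every settled $q$ with $\omega_\tau(q)=s$.*

*(b) Let $q$ be any state with $\omega_\tau(q)=s$, settled or not. If some assignment $p\supseteq q$ to agent variables forces the move $s'\setminus s$, then some plan leads from $q$ to a state abstracted by $s'$.*

**Proof** Put $w=\pi_H(s')=\mathcal M_H(s')$, so that $s\subseteq s'\subseteq w$. Call a low-level valuation $v$ *good* if $\tau(v)=w$ and the agent part of $v$ forces $s'$. Both conditions can be checked block by block.

It suffices to find a good $v\supseteq q$. Indeed, playing its agent part $\ell$ from $q$ ends in the leaf $\ell$, and

$$s'\subseteq\hat\tau(\ell)\subseteq\tau(v)=\mathcal M_H(s').$$

By (A1), equation (1) and Lemma 8,

$$\tau(\pi_L(\ell))=\mathcal M_H(\hat\tau(\ell))=\mathcal M_H(s')=\pi_H(s').$$

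(a) First choose a good valuation $v_0$, without reference to $q$. On the blocks of the variables of $s'$, extend the forcing assignments given by (A2). On every other block $\boldsymbol Z_Y$, take a preimage of $w(Y)$. Outside the blocks, take any values.

Now overwrite $v_0$ with $q$. On a block $\boldsymbol Z_Y$ that it meets, $q$ forces $Y=w(Y)$, since $q$ is settled and $\hat\tau(q)\subseteq w$. The other blocks are unchanged. The result is therefore good and extends $q$. The remaining agents play their values in $v_0$, so the plan is the same for all $q$.

(b) Since $w$ extends $s=\omega_\tau(q)$, Definition 2 gives a valuation $v_1\supseteq q$ with $\tau(v_1)=w$. Overwrite $v_1$ with $p$ on the blocks of the variables of $s'\setminus s$. The result extends $q$, because $v_1$ and $p$ both do. It still maps to $w$, because $p$ forces $s'\setminus s\subseteq w$. Its agent part forces $s$ through $q$ and $s'\setminus s$ through $p$, so it is good. ■

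Part (a) covers every settled state from which the target can be matched at all. If a state $q'$ abstracted by $s'$ is reachable from $q$, then $q\subseteq q'\subseteq\pi_L(q')$, and hence

$$\hat\tau(q)\subseteq\tau(\pi_L(q'))=\pi_H(s').$$

Appendix A shows that (a) also fails without (A1), without (A2), or without the restriction to settled states.

The hypothesis on $p$ in part (b) holds whenever the agents implementing the move have not yet acted, which is what KAD's Lemma 13 requires. It is automatic if the blocks of high-level agent variables contain only agent variables: take $p$ to be the agent part of $v_1$.

**Example 3** In the vault, let $U=1$, with low-level agents $K_1,K_2,B$ and high-level agents $K,B$. Take $s=(K\leftarrow0)$ and $s'=(K\leftarrow0,B\leftarrow1)$, and write low-level states as lists of moves. Seven states are abstracted by $s$. Four of them, $(0)$, $(0,0)$, $(0,1)$ and $(1,0)$, are settled with $\omega_\tau(q)=s$. The plan $(0,0,1)$ takes each of these to a leaf abstracted by $s'$. The other three are leaves at which the guard has already chosen $B=0$, so no actions can help.

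## 4. Causality Preservation in Abstractions

KAD's Theorem 16 states that high-level actual causes have low-level counterparts. With an arbitrary $\mathcal I_L$ in Definition 3, this is also false (Example 4). We assume:

- **(A3)** Every intervention whose domain is a union of blocks, possibly empty, is allowed.

On such an intervention, $\omega_\tau$ is defined and acts by applying $\tau_Y$ to each assigned block, because the remaining maps $\tau_Y$ are surjective. Thus (A3) holds automatically for constructive abstractions in the sense of Beckers and Halpern. These are also the interventions used by Geiger et al. (2025).

For a high-level formula $\varphi$, let $\tau^{-1}(\varphi)$ replace each event $Y=y$ by the disjunction of the events $\boldsymbol Z_Y=\boldsymbol z$ with $\tau_Y(\boldsymbol z)=y$. Since preimages commute with Boolean operations,

$$v\models\tau^{-1}(\varphi)\iff\tau(v)\models\varphi.\tag{2}$$

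The proof below follows KAD's idea of lifting the witness for AC2. Equation (2) replaces their separate treatment of each connective.

**Theorem 10** *Let $\mathcal M_H$ be a constructive $\tau$-abstraction of $\mathcal M_L$ satisfying (A3), and let $\boldsymbol X=\boldsymbol x$ be an actual cause of $\varphi$ in $(\mathcal M_H,\tau_{\mathcal U}(\boldsymbol u_L))$. Then some blockwise preimage $\boldsymbol Z=\boldsymbol z$ of $\boldsymbol X=\boldsymbol x$ has a subset that is an actual cause of $\tau^{-1}(\varphi)$ in $(\mathcal M_L,\boldsymbol u_L)$.*

**Proof** Let $a=\mathcal M_L(\emptyset)$, so that $\tau(a)=\mathcal M_H(\emptyset)$ by (A3) and (1). Let $\boldsymbol Z=\boldsymbol z$ be the restriction of $a$ to the blocks of $\boldsymbol X$. By high-level AC1 and (2), it is a preimage of $\boldsymbol X=\boldsymbol x$ and satisfies AC1 for $\tau^{-1}(\varphi)$.

Let $r$ witness high-level AC2. Form $p$ by choosing a $\tau_Y$-preimage of $r(Y)$ for each $Y$ assigned by $r$, taking $a|_{\boldsymbol Z_Y}$ when $Y\notin\boldsymbol X$. Then $\tau(\mathcal M_L(p))=\mathcal M_H(r)$ by (A3) and (1). By (2), $p$ witnesses AC2 for $\boldsymbol Z=\boldsymbol z$. A minimal subset satisfying AC1 and AC2 is the required cause. ■

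In the vault with $U=1$, the cause $K=1$ of $O=1$ has the preimage $K_1=K_2=1$. Each of $K_1=1$ and $K_2=1$ is a low-level cause.

## 5. Conclusion and Discussion

Under (A1) and (A2), a high-level transition can be matched by choosing a preimage of the target's label and playing it. One plan works from all settled states that do not contradict the target. The argument never uses how the ranks are computed, so it holds for any order of play at either level.

Theorems 9 and 10 have hypotheses that KAD's printed statements lack, and those statements are false without further hypotheses. We do not claim that (A1)–(A3) are the weakest possible assumptions.

Like Definition 5, Theorem 9 concerns one transition at a time, with all agents cooperating. It does not say that the two games are bisimilar, or that smaller coalitions have the same abilities in both. Such a result would have to take the two orders of play into account.

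## Appendix A. Counterexamples without the Hypotheses

In all three examples, $\tau_{\mathcal U}$ is the identity.

**Example 4 (Without (A1) or (A3))** Take Boolean variables, with low-level equations $X:=U$, $D:=U$, $Y:=D$ and high-level equations $X:=U$, $Y:=X$. Let $\tau$ forget $D$. Allow exactly the interventions that give $X$ and $D$ the same value or assign neither. Under each of them $X=D$ in the solution, so (1) holds. Every high-level intervention has an allowed preimage, so Definition 3 is satisfied.

Let $U=1$, and make $X$ the only agent variable at both levels. Then (A2) holds, and the low-level root is settled and is mapped by $\omega_\tau$ to the high-level root. But $Y=1$ in every low-level state, so no state is abstracted by the high-level leaf $X\leftarrow0$. Hence Theorem 9(a) fails without (A1).

In the same context, $X=1$ is a high-level cause of $Y=1$. At the low level, changing $X$ while holding any other variables at their actual values leaves $Y=1$. Hence Theorem 10 fails without (A3).

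**Example 5 (Without (A2))** Take the identity abstraction of the Boolean model $X:=U$, $Y:=U$, with $U=1$ and all interventions allowed. Let $X$ be the only high-level agent variable and $Y$ the only low-level one. Then (A1) holds, but $X=1$ throughout $CGS_L$. The move $X\leftarrow0$ cannot be matched from the root.

**Example 6 (Unsettled states)** This example uses the fact that fixing one summand can leave a sum unconstrained, which Fan and Zhang (2026) also exploit. Let $X_1$ range over $\{0,1\}$, and let $U$, $X_2$ and $X$ range over the integers modulo 3. The low-level equations are $X_1:=0$ and $X_2:=U-X_1$. The high-level equation is $X:=U$, and $\tau(x_1,x_2)=x_1+x_2$.

The map $\omega_\tau$ is defined exactly on the empty intervention, the interventions on $X_1$ alone, and the full valuations. The first two kinds map to $\emptyset$ and leave the sum equal to $U$. The full valuations map onto the interventions on $X$ and satisfy (1) trivially. So this is a constructive abstraction even in the sense of Beckers and Halpern.

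Make all endogenous variables agent variables, so that (A1) and (A2) hold, and let $U=0$. Consider the transition from the high-level root $s$ to $s'=(X\leftarrow1)$. The states $X_1\leftarrow0$ and $X_1\leftarrow1$ have the same depth, are both abstracted by $s$, and both satisfy $\omega_\tau(q)=s$. Matching $s'$ requires $X_2\leftarrow1$ from the first and $X_2\leftarrow0$ from the second. No single plan serves both, so the plan in Theorem 9(b) must be allowed to depend on $q$.
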